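\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{rem}{Remark}[section]
\newtheorem{defn}{Definition}[section]
\def\ex{\mbox{\rm E\,}}
\def\cP{\mathcal{P}}
\def\cQ{\mathcal{Q}}
\def\cR{\mathcal{R}}
\def\Z{\mathbb{Z}}

\begin{document}

\title{Estimating a Structural Distribution\\ Function by Random Grouping}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Grouping gives a consistent estimator of the structural distribution function if the cells come in a good order. We determine what can be recovered from the group counts if they do not. For $n$ observations on $M$ cells, pooled in groups of size $k\geq 2$, the minimax $L_1$ risk is of exact order $\min\{1,\sqrt{M/(n\log M)}+\sqrt k/\log M\}$. So the critical group size is $(\log M)^2$. In the case of a large number of rare events, tail conditions raise it gradually to $(\log M)^3$ and then, by a jump, to $M^{o(1)}$.
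\end{abstract}

\section{Introduction and results}

A text of $n$ words, drawn independently from a vocabulary of $M$ words with probabilities $p=(p_1,\dots,p_M)$, is a multinomial sample with $M$ cells. If one cares about the sizes of the probabilities, and not about the words they belong to, the parameter of interest is the following.

\begin{defn}
Write $z_j=Mp_j$. The structural distribution function of $p$ is
\begin{equation}
F_M(x)=\frac1M\sum_{j=1}^M I_{[z_j\leq x]}.
\end{equation}
\end{defn}

Note that $F_M$ always has mean one. Of special interest is the case of a {\em large number of rare events},
\begin{equation}\label{cond}
M\to\infty,\qquad n/M\to\lambda\in(0,\infty).
\end{equation}

Van Es and Kolios (2002) merge the cells into $m$ groups of $k$ consecutive cells, so $M=km$. They give conditions under which the empirical distribution function of the rescaled group counts is consistent. The main one is that grouping does not change the limit of $F_M$, which requires a suitable ordering of the cells. They point out, as do van Es, Klaassen and Mnatsakanov (2002), that a vocabulary does not come with such an ordering. Without it the estimator breaks down. If the $z_j$ are bounded, the order is random and $k\to\infty$, then it converges to the unit mass at one, whatever $F_M$ is.

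We ask whether the information is really lost. How large can the groups be, in the absence of any ordering, before {\em no} estimator based on the group counts can recover $F_M$?

Throughout $k\geq2$ and $L=\log M$. The cells are partitioned into $m$ groups of size $k$. The partition may be random, with a law that does not depend on $p$, and it is independent of the text. We observe the partition and the {\em group counts} $\bar\nu_1,\dots,\bar\nu_m$. The loss is
\[
d(F,H)=\int|F(x)-H(x)|\,dx .
\]
This is the Wasserstein distance. For two structural distribution functions it equals the $\ell_1$ distance between the sorted probability vectors.

\begin{defn}
The minimax risk over a set $\cP$ of probability vectors is
\begin{equation}
\cR(\cP)=\inf\,\sup_{p\in\cP}\ex d(\hat F,F_M),
\end{equation}
where the infimum is over all laws of the partition and all estimators $\hat F$.
\end{defn}

Let $\cP_1$ be the set of all probability vectors of length $M$. We write $a\asymp b$ if $a/b$ lies between two positive constants for all large $M$.

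\begin{thm}\label{thm:1}
Uniformly in $n\geq1$ and $k\geq2$,
\begin{equation}\label{main}
\cR(\cP_1)\asymp\min\Big\{1,\ \sqrt{\frac{M}{n\log M}}+\frac{\sqrt k}{\log M}\Big\}.
\end{equation}
\end{thm}

Hence uniformly consistent estimation is possible if and only if there are $n\gg M/\log M$ observations and $m\gg M/(\log M)^2$ groups. Under (\ref{cond}) the first term in (\ref{main}) is the optimal rate for ungrouped counts, see Remark \ref{rem:1}. So groups of size up to $\log M$ then cost only a constant factor. On the other hand, the second term does not involve $n$. Merely pairing the cells causes an error of order $1/\log M$, however long the text is.

The same threshold holds for the pointwise consistency studied by van Es and Kolios.

\begin{thm}\label{thm:2}
Let (\ref{cond}) hold. The following are equivalent.
\begin{itemize}
\item[(i)] For some sequence of partition laws and estimators, $F_M\stackrel{w}{\to}F$ implies $\hat F(x)\stackrel{P}{\to}F(x)$ at every continuity point $x$ of $F$.
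\item[(ii)] $k/(\log M)^2\to0$.
\end{itemize}
\end{thm}

The threshold is caused by a small fraction of frequent words, which mask the other words in their groups. This suggests imposing tail conditions. For fixed $\alpha>1$ and $B>1$ put
\[
\cP_\alpha=\Big\{p:\int z^\alpha dF_M(z)\leq B\Big\},\qquad
\cP_\infty=\{p:\max_j z_j\leq B\}.
\]

\begin{thm}\label{thm:3}
Let (\ref{cond}) hold, let $1<\alpha<\infty$ and $\beta=\min(\alpha,2)$. Uniformly in $k\geq 2$,
\begin{align}
\cR(\cP_\alpha)&\asymp\min\Big\{1,\ \frac1{\sqrt{\log M}}+\Big(\frac{k}{(\log M)^{1+\beta}}\Big)^{1/(2\beta)}\Big\},\label{mom}\\
\cR(\cP_\infty)&\asymp\frac{\log k+\log\log M}{\log M}.\label{bdd}
\end{align}
\end{thm}

A second moment thus raises the critical size to $(\log M)^3$, and higher moments do not raise it further. Yet bounded support allows every $k=M^{o(1)}$. The last theorem locates the transition. For fixed $\gamma>0$ and $B>e$ put
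\[
\cQ_\gamma=\Big\{p:\int\exp(z^\gamma)\,dF_M(z)\leq B\Big\}.
\]

\begin{thm}\label{thm:4}
Let (\ref{cond}) hold. For $\gamma<1/2$ we have $\cR(\cQ_\gamma)\to0$ if and only if $k/(\log M)^3\to0$. For $\gamma\geq1/2$ we have $\cR(\cQ_\gamma)\to0$ if and only if $\log k/\log M\to0$.
\end{thm}

Here is an outline of the proofs. All upper bounds use a uniformly distributed partition and Poissonization. We retain a random subset of the observations whose size is Poisson$(n/2)$, which can be done from the group counts alone. Put $\mu=n/(2M)$, and let $y_g$ be the sum of the $z_j$ in group $g$. Apart from the unlikely event that more than $n$ observations are needed, the new counts $\tilde\nu_g$ are independent Poisson$(\mu y_g)$ variables given the partition. Since $y_g$ is nearly a sum of $k$ independent draws from $F_M$, the statistic
\begin{equation}\label{lap}
\hat\Lambda(s)=\Big(\frac1m\sum_{g=1}^m(1-s/\mu)^{\tilde\nu_g}\Big)^{1/k},\qquad 0\leq s\leq\mu,
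\end{equation}
estimates $\Lambda_{F_M}(s)$, where $\Lambda_F(s)=\int e^{-sz}dF(z)$. Its error is a negative power of $M$ on an interval $[0,\sigma]$, with $\sigma$ of order $\min(\mu,L/k)$. This accuracy allows us to use polynomials of degree of order $L$ in $e^{-z/K}$, for a range of scales $K$. They determine $F_M$ up to $(\sigma L)^{-1/2}$, which is the rate in (\ref{main}).

For the lower bounds we construct two distributions with many equal moments. One lives on the integers and the other on the integers shifted by $\lfloor k/2\rfloor/k$. They are far apart because of the shift. In a sum of $k$ terms the shift disappears, and after a suitable smoothing the two sums cannot be told apart.

\begin{rem}\label{rem:1}
{\rm For ungrouped counts much is known. Klaassen and Mnatsakanov (2000) obtained consistency without an ordering by Laplace inversion. Valiant and Valiant (2011) found the critical sample size $M/\log M$. Han, Jiao and Weissman (2018) determined the minimax rate, which under (\ref{cond}) is $(\log M)^{-1/2}$. For Poisson mixtures with a bounded mixing distribution, the rate $\log\log M/\log M$ is in Miao et al.\ (2024).}
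\end{rem}

\begin{rem}
{\rm Linton and Whang (2002) and Meister (2007) estimate a density from sums of a fixed number of terms by taking roots of the empirical characteristic function, assuming that the true one has no zeros. The statistic (\ref{lap}) is of the same kind. Duval (2014) has impossibility results for compound Poisson processes observed at growing intervals. Recovery of unlabelled frequencies from hashed counts is studied by Kumar et al.\ (2004) and Ghazi et al.\ (2022). We know of no earlier minimax rates or thresholds for our problem with $k\geq2$.

Passing from moments to the distance $d$ by polynomial approximation follows Kong and Valiant (2017) and Han, Jiao and Weissman (2018). Lower bounds by moment matching go back to Lepski, Nemirovski and Spokoiny (1999); see Wu and Yang (2016) for multinomial models. That distributions on shifted lattices can have the same convolution square is a classical example, see Feller (1971), Section XV.2. We need an approximate version for nonnegative variables with a small mean, which rests on Lemma \ref{lem:coset}.}
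\end{rem}

\begin{rem}
{\rm The lower bounds use that the groups have equal size, as they do in van Es and Kolios (2002). If unequal sizes were allowed, one could leave $m-1$ cells ungrouped, which is a different problem.}
\end{rem}

\section{Proofs}

We assume that $M$ is large. The letters $c$ and $C$ denote positive constants that do not depend on $M,n,k,p$. They are absolute in the proof of Theorem \ref{thm:1} and may depend on $\lambda,\alpha,\gamma,B$ elsewhere. The lemmas are proved in Section \ref{tech}.

\subsection{Proof of Theorem \ref{thm:1}}

{\em Upper bound.} Our estimators are structural distribution functions, so the loss is at most two. By Chebyshev's inequality a Poisson$(n/2)$ variable exceeds $n$ with probability at most $2/n$. Treating the $\tilde\nu_g$ as exactly Poisson therefore changes the risk by at most $4/n$. This is negligible in every case below in which the claimed bound is not trivial.

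The first lemma gives the accuracy of (\ref{lap}).

\begin{lem}\label{lem:lap}
Let $k\leq M^{1/10}$ and $0\leq s\leq\min(\mu,L/10)$. Assume that $ks\leq L/10$, or that for some $\beta\in[1,2]$ we have $\int z^\beta dF_M\leq B$ and $k(s^2/\mu+4Bs^\beta)\leq L/5$. Then
\[
\ex(\hat\Lambda(s)-\Lambda_{F_M}(s))^2\leq3M^{-7/10}.
\]
\end{lem}

The second lemma converts this into a bound on $d$.

\begin{lem}\label{lem:inv}
Let $F$ and $H$ be distribution functions on $[0,\infty)$ with mean one, let $r\geq3$ be an integer, and put $\delta(K)=\max_{0\leq l\leq r}|\Lambda_F(l/K)-\Lambda_H(l/K)|$, where $l$ is an integer.
\begin{itemize}
\item[(i)] If $0<K_0\leq r^2$ and $K_i=2^iK_0$, then for every $I\geq0$
\[
\int_0^{K_I}|F-H|\leq C\,\frac{\sqrt{K_0}+1}{r}+CK_I18^r\max_{0\leq i\leq I}\delta(K_i).
\]
\item[(ii)] If $F$ and $H$ are concentrated on $[0,B]$ and $K\geq B>1$, then
\[
d(F,H)\leq CB/r+CB(36K)^r\delta(K).
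\]
\end{itemize}
\end{lem}

The far tail of $F_M$ can be read off directly, since a very frequent word dominates its group.

\begin{lem}\label{lem:tail}
Let $\hat T(x)=M^{-1}\sum_{g=1}^mI_{[\tilde\nu_g/\mu>x]}$. For every $K>0$,
\[
\ex\int_K^\infty|1-F_M-\hat T|\leq\frac{2k^2}{K}+\Big(\frac2{\mu K}\Big)^{1/2}+\frac2{\mu K}.
\]
\end{lem}

Put $r=\lfloor L/20\rfloor$ and $\sigma=\min(\mu,L/(10k))$. We have to show that the risk is at most $C\min\{1,(r\sigma)^{-1/2}\}$. So assume $r\sigma\geq1$. In particular we then have
\begin{equation}\label{range}
k\leq L^3,\qquad\mu\geq1/L .
\end{equation}
Take $K_0=r/\sigma$, so that $c\leq K_0\leq r^2$. Let $I$ be the first index with $K_I\geq L^{10}$. The set $S=\{l/K_i:0\leq l\leq r,\ 0\leq i\leq I\}$ lies in $[0,\sigma]$ and has at most $L^2$ points. Define $\hat F$ as a minimizer of
\[
\Delta(H)=M^{1/4}\max_{s\in S}|\hat\Lambda(s)-\Lambda_H(s)|+\int_{K_I}^\infty|1-H-\hat T|
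\]
over the structural distribution functions $H$ of vectors in $\cP_1$. A minimizer exists by compactness.

We have $K_I18^r\leq M^{1/4}$ and $\Delta(\hat F)\leq\Delta(F_M)$. Hence Lemma \ref{lem:inv}(i) and the triangle inequality give
\[
d(\hat F,F_M)\leq C(r\sigma)^{-1/2}+C\Delta(F_M).
\]
By Lemmas \ref{lem:lap} and \ref{lem:tail} and (\ref{range}),
\[
\ex\Delta(F_M)\leq2L^2M^{-1/10}+CL^{-4}.
\]
Since $(r\sigma)^{-1/2}\geq1/L$, the upper bound follows.

\bigskip\noindent
{\em Lower bound.} We compare two priors. Given nonnegative random variables $W_0,W_1$, an integer $N\geq1$ and $\epsilon\in(0,1]$, prior $i$ is defined by
\begin{equation}\label{prior}
p_j=\frac{Z_j}{Z_1+\dots+Z_M},\qquad Z_1,\dots,Z_M\ \mbox{independent copies of}\ 1+\epsilon W_i/N.
\end{equation}
Let $G_i$ be the distribution function of $Z_1/\ex Z_1$ under prior $i$. The next lemma serves for all four theorems.

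\begin{lem}\label{lem:two}
Let $N\leq CL$. Let $W_0,W_1$ take values in $[0,L^3]$, have equal means, and have laws at $d$-distance at least $c$. Let $\cP$ be $\cP_\alpha$ with $1\leq\alpha<\infty$, or $\cP_\infty$, or $\cQ_\gamma$ with $\gamma<1$. Assume, respectively, that for $i=0,1$
\[
\ex(W_i/N)^\alpha\leq C,\quad\mbox{or}\quad W_i/N\leq C,\quad\mbox{or}\quad\ex\exp(2(W_i/N)^\gamma)\leq C.
\]
Assume further that one of the following holds.
\begin{itemize}
\item[(a)] We have $1/L\leq n/M\leq L$, and $|\ex e^{\zeta W_0}-\ex e^{\zeta W_1}|\leq2M^{-4}$ whenever $\mbox{\rm Re}\,\zeta\leq0$ and $|\zeta|\leq4n/(MN)$.
\item[(b)] The sum of $k$ independent copies of $W_i$ is integer valued for $i=0,1$, and the characteristic functions of these two sums differ by at most $2kM^{-4}$ on $[-\pi,\pi]$.
\end{itemize}
Then, for a sufficiently small constant $\epsilon$, the total variation distance between the laws of the data under the two priors tends to zero, and under prior $i$ we have $P(d(F_M,G_i)>M^{-1/4})\to0$. Moreover $\cR(\cP)\geq c'/N$ for a constant $c'>0$.
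\end{lem}

The main ingredient of $W_0$ and $W_1$ is the following pair. Its typical size is $N$, however many moments are matched.

\begin{lem}\label{lem:coset}
For every $\alpha\geq1$ there is a $C$ with the following property. For all integers $N,Q\geq1$ and all $\theta\in(0,1)$ there are random variables $U_0\in\Z$ and $U_1\in\Z+\theta$ such that
\[
0\leq U_i\leq CNQ^2,\qquad\ex U_i^\alpha\leq CN^\alpha,\qquad\ex U_0^l=\ex U_1^l\quad(l=1,\dots,2NQ).
\]
\end{lem}

We always take $\theta=\lfloor k/2\rfloor/k\in[1/3,1/2]$. For $\mbox{\rm Re}\,w\leq0$ we have $|e^w-\sum_{l<j}w^l/l!|\leq|w|^j/j!\leq(e|w|/j)^j$. With $j=2NQ$ this gives a constant $C_0$ such that
\begin{equation}\label{taylor}
|\ex e^{\zeta U_0}-\ex e^{\zeta U_1}|\leq2(C_0Q|\zeta|)^{2NQ},\qquad\mbox{\rm Re}\,\zeta\leq0.
\end{equation}
Fix a large integer $A$. For $\sigma\in[1/L,L]$ put
\begin{equation}\label{NQ}
Q=\lceil\sqrt{L/\sigma}\,\rceil,\qquad N=\lceil A\sqrt{\sigma L}\,\rceil .
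\end{equation}
Then $NQ^2\leq CL^2$, $NQ\geq AL$ and $4C_0Q\sigma/N\leq8C_0/A\leq1/e$. Hence
\begin{equation}\label{small}
|\ex e^{\zeta U_0}-\ex e^{\zeta U_1}|\leq2M^{-4}\qquad\mbox{for }\mbox{\rm Re}\,\zeta\leq0,\ |\zeta|\leq4\sigma/N.
\end{equation}

Consider the first term in (\ref{main}). If $1/L\leq n/M\leq L$, take $\sigma=n/M$ and $W_i=U_i$. The supports are at distance at least $1/3$, and hence so are the laws. Lemma \ref{lem:two}(a) gives, for $1\leq\alpha<\infty$,
\begin{equation}\label{samp}
\cR(\cP_\alpha)\geq c\sqrt{M/(nL)}.
\end{equation}
The risk is nonincreasing in $n$, so it is at least $c$ if $n/M<1/L$. If $n/M>L$, the first term in (\ref{main}) is smaller than the second.

For the second term we take $W_i=U_i+V$, with $V$ independent of $U_i$. Here $V$ is a sum of $J$ independent variables. Each of them is uniform on $\{0,\dots,D-1\}$ with probability $\kappa$, and zero otherwise, where $D\geq2$. Since $V$ is an integer, the laws of $W_0$ and $W_1$ are still at distance at least $1/3$. Since $k\theta$ is an integer, both $k$-fold sums are integer valued.

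For $|t|\leq\pi$ we have the elementary bound $|\sin(Dt/2)/(D\sin(t/2))|\leq1-c_0\min(1,D^2t^2)$, with $c_0>0$ absolute. Therefore
\[
|\ex e^{itV}|^k\leq\exp(-c_0\kappa Jk\min(1,D^2t^2)).
\]
Treating $|t|\leq t_0$ and $t_0<|t|\leq\pi$ separately, we see that condition (b) of Lemma \ref{lem:two} holds as soon as there is a $t_0>0$ with
\begin{equation}\label{crit}
\sup_{|t|\leq t_0}|\ex e^{itU_0}-\ex e^{itU_1}|\leq2M^{-4},\qquad c_0\kappa Jk\min(1,D^2t_0^2)\geq4L.
\end{equation}

Now use (\ref{NQ}) with $\sigma=\max(L/k,1/L)$, and take
\[
t_0=\sigma/N,\qquad D=1+\lceil N/\sigma\rceil,\qquad J=A\lceil L/k\rceil,\qquad\kappa=\min(1,L/k).
\]
The first part of (\ref{crit}) follows from (\ref{small}). The second holds because $Dt_0\geq1$ and $\kappa Jk\geq AL$. Since $\sigma\leq N$ and $\kappa J\leq2AL/k\leq2A\sigma$, we have $\ex V\leq\kappa JD\leq CN$. Also $V\leq CL^2$. Lemma \ref{lem:two}(b) yields
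\[
\cR(\cP_1)\geq c/N\asymp\min\{1,\sqrt k/L\},
\]
which completes the proof.

\subsection{Proof of Theorem \ref{thm:2}}

If (ii) holds, Theorem \ref{thm:1} gives $d(\hat F,F_M)\stackrel{P}{\to}0$. The L\'evy distance is at most $\sqrt d$, so (i) follows.

Suppose that $k\geq cL^2$ along a subsequence, and consider the last pair of priors above. Now $N$ is bounded, and the $G_i$ are tight because they have mean one. Along a further subsequence $N$ is constant, $\theta$ and $\ex Z_1$ converge, and $G_i\stackrel{w}{\to}F^{(i)}$. The two limits live on disjoint translates of a lattice. So they differ at some common continuity point $x$.

Let $\mathcal{A}_M^i$ be the set of $p$ with $d(F_M,G_i)\leq M^{-1/4}$. Any choice of $p\in\mathcal{A}_M^i$ along the subsequence has $F_M\stackrel{w}{\to}F^{(i)}$. It can be extended to the remaining values of $M$ with the same limit. Indeed, $F^{(i)}$ has mean at most one, so we can take its $j/M$ quantiles as $z_1,\dots,z_{M-1}$ and give the remaining mass to the last cell.

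Thus (i) implies that $\hat F(x)\stackrel{P}{\to}F^{(i)}(x)$ uniformly over $\mathcal{A}_M^i$, and hence under prior $i$. This is impossible, since by Lemma \ref{lem:two} the total variation distance between the two laws of the data tends to zero.

\subsection{Proof of Theorem \ref{thm:3}}

{\em The class $\cP_\alpha$.} We have $\int z^\beta dF_M\leq B$. Take $\sigma=c\min\{1,(L/k)^{1/\beta}\}$, with $c$ so small that the second condition of Lemma \ref{lem:lap} holds on $[0,\sigma]$ and $\sigma\leq\mu$. With $r=\lfloor L/20\rfloor$, the inequality $r\sigma\geq1$ again implies (\ref{range}). The proof of the upper bound in Theorem \ref{thm:1} now applies without change. It gives the risk $C\min\{1,(r\sigma)^{-1/2}\}$, as claimed in (\ref{mom}).

The lower bound $cL^{-1/2}$ is (\ref{samp}), and it suffices if $k\leq L$. For $k>L$ use (\ref{NQ}) with $\sigma=\max\{(L/k)^{1/\beta},1/L\}$, and take $t_0=\sigma/N$ and $J=A$.
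\begin{itemize}
\item If $\alpha\leq2$, let $\kappa=L/k$ and $D=1+\lceil N/\sigma\rceil$. Then $Dt_0\geq1$, and Minkowski's inequality gives $(\ex V^\alpha)^{1/\alpha}\leq J\kappa^{1/\alpha}D\leq CN$.
\item If $\alpha>2$, let $\kappa=1$ and $D=N+1$. Then $D^2t_0^2\geq L/k$ and $V\leq AN$.
\end{itemize}
In both cases (\ref{crit}) holds. Lemma \ref{lem:two}(b) gives $\cR(\cP_\alpha)\geq c(\sigma L)^{-1/2}$, which proves (\ref{mom}).

\bigskip\noindent
{\em The class $\cP_\infty$.} Put
\begin{equation}\label{Kr}
K=kL,\qquad r=\Big\lfloor\frac{L}{4\log(36K)}\Big\rfloor .
\end{equation}
If $r<3$ the upper bound is trivial. Otherwise $k\leq M^{1/10}$, and the first condition of Lemma \ref{lem:lap} holds for $0\leq s\leq r/K$. Also $r/K\leq\mu$. Let $\hat F$ minimize $\max_{l\leq r}|\hat\Lambda(l/K)-\Lambda_H(l/K)|$ over the structural distribution functions $H$ of the class. Then
\begin{equation}\label{fit}
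\ex\max_{l\leq r}|\Lambda_{\hat F}(l/K)-\Lambda_{F_M}(l/K)|\leq CLM^{-7/20}.
\end{equation}
Since $(36K)^r\leq M^{1/4}$, Lemma \ref{lem:inv}(ii) bounds the risk by $C/r$, as required.

For the lower bound apply Lemma \ref{lem:coset} with $Q=1$, so that $U_i\leq CN$. First take $N=\lceil4L/\log L\rceil$ and $W_i=U_i$. For $|\zeta|\leq4n/(MN)$ we have $C_0|\zeta|\leq L^{-1/2}$. So the right hand side of (\ref{taylor}) is at most $2M^{-4}$, and Lemma \ref{lem:two}(a) gives the lower bound $c\log L/L$. This suffices if $k<L^2$.

If $k\geq L^2$, take $N=\lceil10L/\log k\rceil$, $t_0=k^{-1/4}$, $\kappa=1$, $J=A$ and $D=2$. Then $(C_0t_0)^{2N}\leq k^{-2N/5}\leq M^{-4}$ and $kt_0^2\geq L$. So (\ref{crit}) holds, and Lemma \ref{lem:two}(b) gives the lower bound $c\log k/L$. This proves (\ref{bdd}).

\subsection{Proof of Theorem \ref{thm:4}}

Let $\gamma\geq1/2$. The class $\cQ_\gamma$ contains $\cP_\infty$ with bound $(\log B)^{1/\gamma}>1$. So necessity follows from (\ref{bdd}).

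Conversely, let $k=M^{o(1)}$. Use the estimator defined below (\ref{Kr}), minimizing over $\cQ_\gamma$. Then (\ref{fit}) holds, $r\to\infty$, $K\to\infty$ and $K=M^{o(1)}$. For fixed $l$,
\[
0\leq z^l-K^l(1-e^{-z/K})^l\leq lz^{l+1}/K .
\]
Each moment is bounded over the class. Expanding $(1-e^{-z/K})^l$, we get
\[
\ex\Big|\int z^l\,d(\hat F-F_M)\Big|\leq C_l/K+C(2K)^lLM^{-7/20}\to0,
\]
uniformly over $\cQ_\gamma$.

The set of all $F$ on $[0,\infty)$ with $\int\exp(z^\gamma)dF\leq B$ is compact for $d$, and each moment $m_l$ is continuous on it. Since $z^l\leq(2l)!\,e^{\sqrt z}$, we have $m_l\leq eB(2l)!$, and hence $\sum_l m_l^{-1/(2l)}=\infty$. By Carleman's criterion this divergence implies that $F$ is the only distribution on $[0,\infty)$ with these moments, see Shohat and Tamarkin (1943), Chapter I. By compactness, for every $\eta>0$ there is an $l_0$ such that two members of the set are within distance $\eta$ if their first $l_0$ moments agree within $1/l_0$. Hence $\cR(\cQ_\gamma)\to0$.

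Now let $\gamma<1/2$. Since $\cQ_\gamma$ is contained in $\cP_2$ with another bound, sufficiency follows from (\ref{mom}). For necessity we replace Lemma \ref{lem:coset} by the following.

\begin{lem}\label{lem:ingham}
For $0<\gamma<1/2$ there is a $C$ such that, for every integer $r\geq2$, there are random variables $U_0,U_1$ in $\{0,1,\dots,4r^2\}$ with equal moments of all orders less than $r$ and with
\[
P(U_0=0)\geq1/C,\qquad P(U_1=0)=0,\qquad\ex\exp(2U_i^\gamma)\leq C.
\]
\end{lem}

Suppose that $k\geq cL^3$ along a subsequence. Take $r=\lceil4L\rceil$ and $t_0=1/(4e^2r)$. As in (\ref{taylor}), for $|t|\leq t_0$ the characteristic functions of $U_0$ and $U_1$ differ by at most $2(4er|t|)^r\leq2M^{-4}$. Take $N=J=\kappa=1$. Since $kt_0^2\geq c'L$, we can choose a constant $D$ for which (\ref{crit}) holds.

The variables $W_i=U_i+V$ are integer valued, and $\ex\exp(2W_i^\gamma)$ is bounded. Their laws are at distance at least $P(W_0=0)\geq1/(CD)$, because $W_1\geq1$. By Lemma \ref{lem:two}(b) the risk stays away from zero along the subsequence.

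\section{Technical proofs}\label{tech}

\subsection{Proof of Lemma \ref{lem:lap}}

Write $\Lambda=\Lambda_{F_M}$, $\xi_g=(1-s/\mu)^{\tilde\nu_g}$ and $s'=2s-s^2/\mu\in[s,2s]$. Given the partition, the $\xi_g$ are independent, with means $e^{-sy_g}$ and second moments $e^{-s'y_g}$.

By Maclaurin's inequality, the expected product of $j$ draws without replacement from a list of nonnegative numbers is at most the $j$-th power of their mean. Hence
\[
\ex\xi_g^2\leq\Lambda(s')^k,\qquad\ex\xi_g\xi_h\leq\Lambda(s)^{2k}\quad(g\neq h).
\]
Jensen's inequality gives $\Lambda(s)\geq e^{-s}\geq M^{-1/10}$. In $k$ draws from the numbers $e^{-sz_j}\in[0,1]$, each draw has conditional mean at least $\Lambda(s)-k/M>0$. So
\[
\ex\xi_g\geq(\Lambda(s)-k/M)^k\geq\Lambda(s)^k\Big(1-\frac{k^2}{M\Lambda(s)}\Big)\geq\Lambda(s)^k(1-M^{-7/10}).
\]
Together these bounds give
\[
\ex\Big(\frac{\hat\Lambda(s)^k}{\Lambda(s)^k}-1\Big)^2\leq\frac1m\Big(\frac{\Lambda(s')}{\Lambda(s)^2}\Big)^k+2M^{-7/10}.
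\]

We always have $\Lambda(s')/\Lambda(s)^2\leq e^{2s}$. Under the moment condition, the inequality $e^{-x}\leq1-x+x^\beta$ for $x\geq0$ gives $\Lambda(s')\leq\exp(-s'+4Bs^\beta)$. The ratio is then at most $\exp(s^2/\mu+4Bs^\beta)$. Under either assumption its $k$-th power is at most $M^{1/5}$, while $m\geq M^{9/10}$. The lemma follows, since $\Lambda(s)\leq1$ and $|x^{1/k}-1|\leq|x-1|$ for $x\geq0$.

\subsection{Proof of Lemma \ref{lem:inv}}

We use two classical facts, see DeVore and Lorentz (1993), Chapters 4 and 8. The first is Timan's theorem. If $g$ has Lipschitz constant $\ell$ on $[0,1]$ and $r\geq1$, there is a polynomial $P$ of degree at most $r$ with
\begin{equation}\label{timan}
|g(u)-P(u)|\leq C\ell\Big(\frac{\sqrt{u(1-u)}}r+\frac1{r^2}\Big),\qquad0\leq u\leq1.
\end{equation}
The second is Bernstein's bound. A polynomial of degree at most $r$ that is bounded by one on $[-1,1]$ is bounded by $(2|v|+1)^r$ at every complex $v$. So if $|P|\leq1$ on $[1-\eta,1]$, where $0<\eta\leq1$, then $|P|\leq(9/\eta)^r$ on the unit circle. By Cauchy's estimate its coefficients $a_l$ satisfy
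\begin{equation}\label{coef}
\sum_{l=0}^r|a_l|\leq(18/\eta)^r.
\end{equation}

Let $f(z)=\int_0^z\mbox{\rm sign}(F-H)$. For (i) put $f_0(z)=f(z\wedge K_0)$ and $f_i(z)=f(z\wedge K_i)-f(z\wedge K_{i-1})$ for $i\geq1$. Then
\[
\int_0^{K_I}|F-H|=\sum_{i=0}^I\int f_i\,d(H-F).
\]
The function $u\mapsto f_0(-K_0\log u)$ is constant on $[0,1/e]$ and has Lipschitz constant $eK_0$. By (\ref{timan}) and $1-e^{-x}\leq x$, there is a polynomial $P_0$ of degree at most $r$ with
\begin{equation}\label{err0}
|f_0(z)-P_0(e^{-z/K_0})|\leq C\sqrt{K_0z}/r+CK_0/r^2,\qquad z\geq0.
\end{equation}

For $i\geq1$ the function $u\mapsto f_i(-K_i\log u)/(1-u)^2$ vanishes for $u\geq e^{-1/2}$ and has Lipschitz constant at most $CK_i$. Approximate it by (\ref{timan}) with degree $r-2$, and multiply by $(1-u)^2$. This gives a polynomial $P_i$ of degree at most $r$ with
\begin{equation}\label{erri}
|f_i(z)-P_i(e^{-z/K_i})|\leq\frac Cr\min(K_i,z^2/K_i),\qquad z\geq0.
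\end{equation}
The right hand sides of (\ref{erri}) sum to at most $Cz/r$. Both distributions have mean one, and $K_0\leq r^2$. So the errors (\ref{err0}) and (\ref{erri}) contribute at most $C(\sqrt{K_0}+1)/r$ in total.

Finally $|P_i|\leq CK_i$ on $[0,1]$, so (\ref{coef}) gives
\[
\Big|\int P_i(e^{-z/K_i})\,d(H-F)(z)\Big|\leq CK_i18^r\delta(K_i).
\]
Summation over $i$ proves (i).

For (ii) put $\eta=1-e^{-B/K}$, so that $1/(2K)\leq\eta\leq B/K$. On $[1-\eta,1]$ the function $f(-K\log u)$ is bounded by $B$ and has Lipschitz constant at most $eK$. By (\ref{timan}), rescaled to this interval, it is within $CB/r$ of a polynomial of degree at most $r$. Now apply (\ref{coef}) to this polynomial and use $d(F,H)=\int f\,d(H-F)$.

\subsection{Proof of Lemma \ref{lem:tail}}

Let $T(x)=M^{-1}\sum_gI_{[y_g>x]}$, and let $z_g^*$ be the largest $z_j$ in group $g$. The integral
\[
\int_K^\infty\Big|I_{[y_g>x]}-\sum_{j\in g}I_{[z_j>x]}\Big|\,dx
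\]
is at most $2(y_g-z_g^*)$, and it vanishes unless $z_g^*>K/k$. It is therefore at most $2\sum I_{[z_i>K/k]}z_j$, where the sum is over ordered pairs of distinct cells in $g$.

Two given cells share a group with probability at most $k/M$. At most $Mk/K$ cells have $z_i>K/k$, and $\sum_jz_j=M$. Hence
\[
\ex\int_K^\infty|1-F_M-T|\leq2k^2/K.
\]

Next, condition on the partition. The variable $\hat y_g=\tilde\nu_g/\mu$ has mean $y_g$ and variance $y_g/\mu$, and
\[
\int_K^\infty|I_{[y_g>x]}-I_{[\hat y_g>x]}|\,dx\leq|\hat y_g-y_g|\,I_{[\max(y_g,\hat y_g)>K]}.
\]
If $y_g>K/2$, the expectation of the right hand side is at most $(y_g/\mu)^{1/2}\leq y_g(2/(\mu K))^{1/2}$. If $y_g\leq K/2$, it is at most $(2/K)\ex(\hat y_g-y_g)^2=2y_g/(\mu K)$. Summing over $g$ and using $\sum_gy_g=M$ completes the proof.

\subsection{Proof of Lemma \ref{lem:two}}

Let $\bar Z$ be the average of the $Z_j$, and let $a=\ex Z_1\in[1,C]$. The value of $a$ is the same under both priors. Note that $z_j=Z_j/\bar Z\leq Z_j$.

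We first check that, for small $\epsilon$, $p\in\cP$ with probability tending to one. For $\cP_\infty$ we have $Z_j\leq1+C\epsilon\leq B$. For $\cP_\alpha$ with $\alpha>1$ we have $\ex Z_j^\alpha\leq(1+C\epsilon)^\alpha<B$ and $Z_j\leq2L^3$, so Chebyshev's inequality applies. For $\cQ_\gamma$ we use $Z_j^\gamma\leq1+\epsilon^\gamma(W_i/N)^\gamma$. By Jensen's inequality $\ex\exp(Z_j^\gamma)\leq eC^{\epsilon^\gamma/2}<B$. The second moment is at most $e^2C$, so Chebyshev's inequality applies again.

The empirical distribution function of the $Z_j/a$ has expected $d$-distance at most $L^3M^{-1/2}$ from $G_i$. Its distance from $F_M$ is at most $|\bar Z-a|$, which obeys the same bound in expectation. By Markov's inequality, $P(d(F_M,G_i)>M^{-1/4})\to0$.

Assume (a). Given the $Z_j$, let $X_j$ be independent Poisson$(2nZ_j/M)$ variables. Unconditionally the $X_j$ are independent, with characteristic function
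\[
\exp\Big(\frac{2n}M(e^{it}-1)\Big)\,\ex e^{\zeta W},\qquad\zeta=\frac{2n\epsilon}{MN}(e^{it}-1),
\]
where $W$ is $W_0$ or $W_1$. By Fourier inversion the point probabilities of $X_j$ under the two priors differ by at most $2M^{-4}$. Also $P(X_j\geq M^2)\leq CL/M^2$. So the total variation distance between the two laws of $(X_1,\dots,X_M)$ is at most $CL/M$.

Given the $Z_j$, the total $\sum_jX_j$ is Poisson with mean at least $2n$. It is less than $n$ with probability at most $2/n\to0$. Otherwise, retaining $n$ of these observations at random gives a multinomial sample with probabilities $p$, from which the data can be generated. So the total variation distance between the two laws of the data tends to zero.

Assume (b). Given the partition, the sums $Y_g=\sum_{j\in g}Z_j$ are independent. Under both priors $Y_g$ is the same affine function of a $k$-fold sum, which is an integer in $[0,kL^3]$. By Fourier inversion the point probabilities differ by at most $2kM^{-4}$. So the total variation distance between the two laws of $(Y_1,\dots,Y_m)$ is at most
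\[
m(kL^3+1)\,2kM^{-4}\leq4L^3M^{-2}.
\]
The group counts are multinomial with probabilities $Y_g/\sum_hY_h$. Hence the same bound holds for the data, whatever $n$ is.

In both cases $d(G_0,G_1)\geq c\epsilon/(aN)=:\eta$. For any estimator the events $\{d(\hat F,G_i)<\eta/2\}$, $i=0,1$, are disjoint. So for one value of $i$, under prior $i$, we have $d(\hat F,G_i)\geq\eta/2$ with probability at least $1/2-o(1)$. Intersecting with the events $p\in\cP$ and $d(F_M,G_i)\leq M^{-1/4}$, we obtain
\[
\cR(\cP)\geq(1/2-o(1))(\eta/2-M^{-1/4})\geq c'/N.
\]

\subsection{Proof of Lemma \ref{lem:coset}}

Fix an integer $h\geq\alpha+2$ and put
\[
\mathcal{B}=\{-h,\dots,-1\}\cup\{1^2,2^2,\dots,Q^2\},\qquad
\mathcal{D}=\{0,\theta,1,1+\theta,\dots,N-1,N-1+\theta\}.
\]
Consider the $2N(Q+h)$ nodes
\[
x(b,a)=2N(b+h)+a,\qquad b\in\mathcal{B},\ a\in\mathcal{D}.
\]
They lie in $[0,CNQ^2]$. We refer to the nodes with a given $b$ as block $b$.

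Give the node $x$ the weight $w(x)=\prod_{x'\neq x}(x-x')^{-1}$. These are the weights of a divided difference. So $\sum_xw(x)x^l=0$ for $0\leq l\leq2N(Q+h)-2$. In increasing order the nodes alternate between $\Z$ and $\Z+\theta$, and the signs of the weights alternate too. Let $U_0$ and $U_1$ have laws proportional to $|w|$ on the nodes in $\Z$ and in $\Z+\theta$, respectively. The case $l=0$ shows that the two normalizing constants are equal. The other cases give the equality of the moments.

It remains to bound $\ex U_i^\alpha$. We have
\begin{equation}\label{weight}
|w(x(b,a))|=v(a)\prod_{a'\in\mathcal{D}}\ \prod_{b'\in\mathcal{B}\setminus\{b\}}\Big|b-b'+\frac{a-a'}{2N}\Big|^{-1},
\end{equation}
where $v(a)$ does not depend on $b$. Let $b=j^2$. Since $|j^2-l^2|\geq(j-l)^2$, we have $\sum_{b'\neq b}|b-b'|^{-1}\leq h+\pi^2/3$. Also $|a-a'|/(2N)<1/2$ and $|b-b'|\geq1$. Hence the inner product in (\ref{weight}) lies between two constant multiples of
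\[
u_j=\prod_{b'\neq j^2}|j^2-b'|^{-1}=\frac{2j^2}{(Q-j)!\,(Q+j)!}\prod_{l=1}^h\frac1{j^2+l}\,,
\]
with constants depending on $h$ only.

The product $(Q-j)!\,(Q+j)!$ increases with $j$. So $u_j/u_1\leq(h+1)!\,j^{2-2h}$, and there is a constant $C_1$ with
\[
|w(x(j^2,a))|\leq(C_1j^{2-2h})^{2N}|w(x(1,a))|,\qquad a\in\mathcal{D}.
\]
Thus $U_i$ falls in block $j^2$ with probability at most
\[
\min\{1,(C_1j^{2-2h})^{2N}\}\leq C_1j^{2-2h}.
\]
On that block $U_i\leq CNj^2$, and on the blocks with $b<0$ we have $U_i\leq CN$. Therefore
\[
\ex U_i^\alpha\leq CN^\alpha\Big(1+\sum_{j\geq1}j^{2\alpha+2-2h}\Big)\leq CN^\alpha .
\]

\subsection{Proof of Lemma \ref{lem:ingham}}

Put $R=2r$. We first build a rapidly decreasing polynomial, by the product construction of Ingham (1934). For odd $l$ define $P_l$ by
\[
P_l(R\sin\phi)=\frac{\sin l\phi}{l\sin\phi}.
\]
This is an even polynomial of degree $l-1$, with $P_l(0)=1$ and $|P_l(x)|\leq\min\{1,R/(l|x|)\}$ on $[-R,R]$.

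Choose $\tau\in(2\gamma,1)$ and $c_1>0$ with $c_1\sum_{j\geq1}j^{-1/\tau}\leq1$. For each $j$ with $c_1Rj^{-1/\tau}\geq1$, let $l_j$ be the largest odd integer not exceeding this number. Then $l_j\geq c_1Rj^{-1/\tau}/3$. The product $P=\prod_jP_{l_j}$ has degree at most $R$, and $P(0)=1$.

If $|x|\leq R$, then every $j\leq(c_1|x|/(3e))^\tau$ occurs in the product and contributes a factor of modulus at most $1/e$. Hence
\begin{equation}\label{decay}
|P(x)|\leq e\cdot\exp(-c|x|^\tau),\qquad|x|\leq R.
\end{equation}

Now consider the signed measure
\[
\omega=\binom{2R}{R}^{-1}\sum_{j=-R}^R(-1)^j\binom{2R}{R+j}P(j)\,\delta_{j^2},
\]
where $\delta_x$ is the unit mass at $x$. For $0\leq l<r$ the polynomial $P(x)x^{2l}$ has degree less than $2R$. Its difference of order $2R$ vanishes, which means that $\int z^l\,d\omega(z)=0$. Moreover $\omega(\{0\})=1$. By (\ref{decay}) and $\tau>2\gamma$ we have $\int\exp(2z^\gamma)\,d|\omega|(z)\leq C$.

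The positive and negative parts of $\omega$ thus have the same total mass, which lies in $[1,C]$. After normalization they are the laws of $U_0$ and $U_1$.

\vspace{1cm}

\noindent{\bf\Large References}

\begin{description}

\item DeVore, R.A. and G.G. Lorentz (1993) {\it Constructive Approximation}, Springer, Berlin.

\item Duval, C. (2014) {\it When is it no longer possible to estimate a compound Poisson process?}, Electron. J. Stat., 8, 274--301.

\item van Es, B., C.A.J. Klaassen and R.M. Mnatsakanov (2002) {\it Estimating the structural distribution function of cell probabilities}, arXiv:math/0210425.

\item van Es, B. and S. Kolios (2002) {\it Estimating a structural distribution function by grouping}, arXiv:math/0203080.

\item Feller, W. (1971) {\it An Introduction to Probability Theory and Its Applications}, Vol. II, 2nd ed., Wiley, New York.

\item Ghazi, B., P. Kamath, R. Kumar and P. Manurangsi (2022) {\it Anonymized histograms in intermediate privacy models}, arXiv:2210.15178.

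\item Han, Y., J. Jiao and T. Weissman (2018) {\it Local moment matching: a unified methodology for symmetric functional estimation and distribution estimation under Wasserstein distance}, Proc. 31st Conference on Learning Theory.

\item Ingham, A.E. (1934) {\it A note on Fourier transforms}, J. London Math. Soc., 9, 29--32.

\item Klaassen, C.A.J. and R.M. Mnatsakanov (2000) {\it Consistent estimation of the structural distribution function}, Scand. J. Statist., 27, 733--746.

\item Kong, W. and G. Valiant (2017) {\it Spectrum estimation from samples}, Ann. Statist., 45, 2218--2247.

\item Kumar, A., M. Sung, J. Xu and J. Wang (2004) {\it Data streaming algorithms for efficient and accurate estimation of flow size distribution}, Proc. ACM SIGMETRICS.

\item Lepski, O., A. Nemirovski and V. Spokoiny (1999) {\it On estimation of the $L_r$ norm of a regression function}, Probab. Theory Related Fields, 113, 221--253.

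\item Linton, O. and Y.-J. Whang (2002) {\it Nonparametric estimation with aggregated data}, Econometric Theory, 18, 420--468.

\item Meister, A. (2007) {\it Optimal convergence rates for density estimation from grouped data}, Statist. Probab. Lett., 77, 1091--1097.

\item Miao, Z., W. Kong, R.K. Vinayak, W. Sun and F. Han (2024) {\it Fisher--Pitman permutation tests based on nonparametric Poisson mixtures with application to single cell genomics}, J. Amer. Statist. Assoc., 119, 394--406.

\item Shohat, J.A. and J.D. Tamarkin (1943) {\it The Problem of Moments}, American Mathematical Society, New York.

\item Valiant, G. and P. Valiant (2011) {\it Estimating the unseen: an $n/\log(n)$-sample estimator for entropy and support size, shown optimal via new CLTs}, Proc. 43rd ACM Symposium on Theory of Computing, 685--694.

\item Wu, Y. and P. Yang (2016) {\it Minimax rates of entropy estimation on large alphabets via best polynomial approximation}, IEEE Trans. Inform. Theory, 62, 3702--3720.

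\end{description}
\end{document}
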